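\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Locality-Sensitive Hashing with the Fewest Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an additive constant, how many random bits locality-sensitive hashing on $S^{d-1}$ requires. If far points collide with probability at most $p$, where $p$ lies between $e^{-\Omega(d)}$ and a small constant, the number is
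$\log_2 d+\log_2(1/p)-\log_2\ln(1/p)\pm\OO(1)$.
With fewer bits no family distinguishes near pairs from far pairs. With this many, one gets within any fixed $\eps$ of the exponent of cross-polytope hashing. For fixed distances we also give an explicit family with $\log_2 d+(1+\eps)\log_2(1/p)$ bits. For constant $p$ it uses the optimal $\log_2 d+\OO(1)$ bits and hashes in time $\OO(d)$. The same method gives a deterministic substitute for a Gaussian matrix: an explicit nonlinear map $S^{d-1}\to\RR^{\OO(d)}$, computable in linear time, whose coordinates are distributed approximately like a Gaussian projection on every tuple of boundedly many points. Its signs embed the whole sphere in $\{\pm1\}^{\OO(d)}$ and preserve all angles to within $\eps$.
\end{abstract}

\section{Introduction}

Given $n$ points in a high dimensional space, the \textbf{$(R,c)$ near neighbor problem} asks for a data structure that returns a point within distance $cR$ of a query whenever some point lies within distance $R$. The standard route to sublinear query time is \textbf{locality-sensitive hashing} (LSH) \cite{IM}. We work on the Euclidean sphere $S^{d-1}$, $d\ge2$. Throughout, $c>1$ and $0<cR\le\sqrt2$, so that orthogonal points count as far.

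\begin{definition}
A random function $h$ is \textbf{$(r_1,r_2,p_1,p_2)$-sensitive} if $\Pr[h(x)=h(y)]$ is at least $p_1$ when $\|x-y\|\le r_1$ (a near pair) and at most $p_2$ when $\|x-y\|\ge r_2$ (a far pair). Its exponent is $\rho=\ln(1/p_1)/\ln(1/p_2)$. A family has \textbf{size} $N$ if $h$ is uniform on a list $h_1,\dots,h_N$, and it \textbf{uses $b$ bits} if $N=2^b$. The $h_i$ may repeat and may take any number of values.
\end{definition}

An exponent $\rho$ leads to query time about $n^\rho$. The cross-polytope hash \cite{TT} multiplies $x$ by a $d\times d$ Gaussian matrix and records the position and sign of the largest entry. Andoni, Indyk, Laarhoven, Razenshteyn and Schmidt \cite{AILRS} proved that its exponent is $\rho^*+\OO(\ln\ln d/\ln d)$ for fixed $R$ and $c$, where
\[
\rho^*=\frac1{c^2}\,\frac{4-c^2R^2}{4-R^2}\in\Big[\frac1{2c^2},\frac1{c^2}\Big].
\]
As $R\to0$ this tends to $1/c^2$, which cannot be improved in Euclidean space unless $p_2$ is tiny \cite{OWZ}. Kennedy and Ward showed that most of the time and randomness spent on the Gaussian matrix can be saved.

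\begin{proposition}[\cite{KW}]
Exponent $\rho^*+o(1)$ can be achieved with $\OO(\ln^9d)$ random bits and hash time $\OO(d\ln d)$.
\end{proposition}

They then asked for the least number of bits with which the exponent can converge at a given rate, for the fastest such hash, and for a construction that serves many points at once with no dependence on their number \cite[Section 4]{KW}. This paper is about the first question. The construction that it leads to also runs in linear time and serves all points of the sphere at once.

\subsection{Our Contributions}

\subsubsection{The number of random bits, up to an additive constant}

Fix $c$ and $\eps$. Theorem \ref{thm:bits} shows that the smallest family with exponent $\rho^*+\eps$ and far collision probability $p$ has size
\begin{equation}\label{eq:size}
\Theta\left(\frac{d}{p\ln(1/p)}\right),
\end{equation}
uniformly in $R$, for all $p$ between $e^{-\Omega(d)}$ and a small constant. The lower bound assumes only that $p_1>p_2$. So a nearly optimal exponent costs only $\OO(1)$ more bits than any sensitivity at all.

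For the exponent $\rho^*+f(d)$, or $1/c^2+f(d)$, the theorem gives the following answer along every sequence $R=R(d)$. If $f(d)\to0$ more slowly than $\ln\ln d/\ln d$, the least number of bits is $(1+o(1))\log_2d$. At the cross-polytope rate $\ln\ln d/\ln d$ it is $\Theta(\ln d)$.

\subsubsection{An explicit family, and a deterministic substitute for the Gaussian matrix}

The upper bound in \eqref{eq:size} is probabilistic, and most of our work goes into an explicit version. The usual approach is to derandomize a linear dimension reduction. Doing so with $\OO(d)$ maps is essentially the long-standing problem of embedding $\ell_2^d$ explicitly into $\ell_1^{\OO(d)}$ with constant distortion. A hash function need not be linear, however. We construct a \emph{nonlinear} map $S^{d-1}\to\RR^{2d}$ that nearly preserves all inner products, makes every coordinate $\OO(1/\sqrt d)$, and takes $\OO(d)$ time. It has two consequences.

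\begin{itemize}
\item For fixed $R$, $c$ and $\eps$ there is an explicit family with exponent $\rho^*+\eps$ that uses $\log_2d+(1+\eps)\log_2(1/p)$ bits (Theorem \ref{thm:explicit}). For constant $p$ this is optimal up to an additive constant, and the hash time is $\OO(d)$.
\item There is an explicit linear-time map $\Gamma:S^{d-1}\to\RR^{\OO(d)}$ whose coordinates imitate a Gaussian projection on all $k$-tuples of points (Theorem \ref{thm:gauss}). Taking signs gives a deterministic binary embedding of the entire sphere with $\OO(d)$ bits.
\end{itemize}

Table \ref{tab} gives a comparison. The results are asymptotic, and the constants in the explicit constructions are far too large for practical use.

\begin{table}[h]
\centering
\caption{Families with exponent $\rho^*+\eps$, for fixed $R$, $c$ and $\eps$.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
\hline
Family & Randomness & Hash time\\ \hline
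Cross-polytope \cite{AILRS} & $d^2$ Gaussians & $\OO(d^2)$\\
Fast discrete cross-polytope \cite{KW} & $\OO(\ln^9d)$ bits & $\OO(d\ln d)$\\
The maps of \cite{KRS}, then a constant-size hash & $(1+o(1))\log_2d$ bits & $\poly(d)$\\
\textbf{Theorem \ref{thm:explicit}} & $\log_2d+\OO(1)$ bits & $\OO(d)$\\ \hline
\textbf{Lower bound, Theorem \ref{thm:bits}} & $\log_2d-\OO(1)$ bits & any\\ \hline
\end{tabular}
\end{table}

\subsection{Related work}

The known lower bounds for LSH \cite{MNP,OWZ,AILRS} concern the exponent, and we know of none for the number of bits. On the constructive side, explicit Johnson--Lindenstrauss families \cite{KMN,KRS} already improve on \cite{KW} when $\eps$ is fixed. The smallest that we know of has size $d^{1+o(1)}$ \cite{KRS}, as does the dimension of Indyk's explicit embedding into $\ell_1$ \cite{Indyk}. The schemes of Pagh \cite{Pagh} and Ahle \cite{Ahle} remove false negatives, but still use randomness to control far pairs.

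Binary embeddings of the sphere with $\OO(d)$ bits follow from random hyperplanes \cite{PV} and take quadratic time. The faster ones \cite{YCP,DMS} use structured random matrices and lose logarithmic factors. Kashin representations \cite{LV} are an earlier nonlinear way to flatten vectors, and they rely on a random frame.

Several ideas in the proofs come from elsewhere. Improving the spread of a vector in $\OO(\ln\ln d)$ rounds of expander steps is the plan of \cite{Indyk,GLR}. Lossless expanders were applied to sparse vectors in \cite{BGIKS}, and logarithmic spirals were used to glue embeddings in \cite{OO}. Our expander is a variant of those in \cite{CRVW}, built in the manner of \cite{Golowich,CRT}. Reusing the seeds of earlier stages is in the spirit of \cite{RR}, and shrinking a family by sampling goes back to \cite{Newman}. One of our lower bounds uses expansion of the noisy cube, as in \cite{MNP}. The other uses a local form of the Borsuk--Ulam theorem, as in \cite{ST}.

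\section{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. The letter $C$ denotes absolute constants that may change between occurrences, and subscripts on $\OO$ show what an implied constant depends on. Time is counted in operations on real numbers, with table lookups and elementary functions at unit cost. A map is \emph{explicit} if the tables it uses are built by a deterministic algorithm in time $\poly(d)$, or $\poly(d,\ln(1/p))$ in Theorem \ref{thm:explicit}.

Apart from textbook inequalities, we use the following results.

\begin{proposition}\label{prop:tools}\leavevmode
\begin{enumerate}
\item[(a)] {\rm(Margulis--Gabber--Galil graphs; see \cite[Section 8]{HLW}.)} On a set $V$ whose size is a square there are eight explicit permutations whose average is a symmetric matrix of norm at most $5\sqrt2/8$ on mean-zero vectors.
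\item[(b)] {\rm\cite{Healy}} If $v_1,\dots,v_r$ is the stationary walk on this graph and $s_i:V\to[-1,1]$, then
$\Pr[\,|\frac1r\sum_i(s_i(v_i)-\EE s_i)|>\delta\,]\le2e^{-\delta^2r/C}$.
\item[(c)] {\rm\cite{GUV}} Fix $a>0$. For $2\le K\le n$ and $0<\delta<1$ one can construct in time $\poly(n/\delta)$ a bipartite graph with $n$ left vertices, left degree $g=\OO_a((\delta^{-1}\ln n\ln K)^{1+1/a})$ and at most $g^2K^{1+a}$ right vertices, in which every left set $S$ with $|S|\le K$ has at least $(1-\delta)g|S|$ neighbors.
\item[(d)] {\rm(\cite{RVW} with the extractors of \cite{GUV}; see \cite{Goldreich}.)} For each $\eta>0$ there is $C_\eta$ with the following property. Let $0<\xi,\zeta<1/2$, and let $n$ and $m\ge(\xi^{-1}\log_2(1/\zeta))^{C_\eta}$ be powers of two. From
$\log_2n+(1+\eta)\log_2(1/\zeta)+C_\eta\log_2(1/\xi)$
random bits one can compute $m$ samples in $[n]$, in time $\poly(m,\ln n)$, such that for each $f:[n]\to[-1,1]$ the sample mean is within $\xi$ of $\EE f$ except with probability $\zeta$. (A prescribed $m$ is reached by repeating samples.)
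\item[(e)] {\rm\cite[Section 8.3]{Vershynin}} For any probability measure, any class of sets of VC dimension at most $v$, and any $M\ge Cv/\delta^2$, there is a list of $M$ points whose empirical measure is within $\delta$ of the given measure on every set of the class.
\end{enumerate}
\end{proposition}

\section{Main Results}

In the first two theorems $0<\eps<1-c^{-2}$, so that $\rho^*+\eps<1$.

\begin{theorem}\label{thm:bits}\leavevmode
\begin{enumerate}
\item[(i)] Suppose that a family of size $N$ on $S^{d-1}$ is $(R,cR,p_1,p_2)$-sensitive with $p_1>p_2$. If $p_2\ge e^{-(d-1)/(32c^2)}$, then
\begin{equation}\label{eq:lower}
N\ge\frac{d-1}{96c^2\,p_2\ln(e/p_2)}.
\end{equation}
Whatever the values of $c$ and $p_2$, we also have $N\ge(p_1-p_2)d/4$ and $N\ge\sqrt d/2$.
\item[(ii)] There is a family with exponent at most $\rho^*+\eps$ that uses $\log_2d+\OO_c(\eps^{-1}\ln(2/\eps))$ bits.
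\item[(iii)] For every $0<p\le p_0(c,\eps)$ there is an $(R,cR,p^{\rho^*+\eps},p)$-sensitive family that uses
\[
\log_2d+\log_2(1/p)-\log_2\ln(1/p)+\OO_{c,\eps}(1)\quad\text{bits.}
\]
\end{enumerate}
\end{theorem}

Parts (i) and (iii) give \eqref{eq:size}. Parts (i) and (ii) give the statements about rates in the introduction, since for fixed $c$ the proof of (i) gives $N=\Omega(d)$ for every $p_2$. The families depend on $R$, but the constants do not.

\begin{theorem}\label{thm:explicit}
Fix $R$, $c$ and $\eps$. There is $p_0>0$ such that for all $d$ and all $0<p\le p_0$ there is an explicit $(R,cR,p^{\rho^*+\eps},p)$-sensitive family on $S^{d-1}$ that uses at most
\[
\log_2d+(1+\eps)\log_2(1/p)\quad\text{bits.}
\]
After $\OO(d)$ operations on $x$ that do not depend on the random bits, any one hash value $h(x)$ is computed in time $\poly(\ln(d/p))$.
\end{theorem}

\begin{theorem}\label{thm:gauss}
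Fix $k\ge1$ and $0<\eps<1$. There is an explicit map $\Gamma:S^{d-1}\to\RR^N$ with $N=\OO_k(\eps^{-7}d)$, computable in time $\OO_{k,\eps}(d)$, such that for all $x_1,\dots,x_k\in S^{d-1}$ and $t_1,\dots,t_k\in\RR$,
\[
\Big|\Pr_{i\in[N]}\big[\Gamma_i(x_j)\le t_j\text{ for all }j\big]-\Pr_{g\sim\mathcal N(0,I_d)}\big[\ip g{x_j}\le t_j\text{ for all }j\big]\Big|\le\eps.
\]
\end{theorem}

Take $k=2$ and record which coordinates of $\Gamma(x)$ are positive. For \emph{every} pair $x,y$, the two bit strings then differ in a fraction of places that is within $4\eps$ of $\arccos\ip xy/\pi$. For small $\eps$, a packing argument shows that such strings must have length $\Omega(d)$.

\subsection{Theorem \ref{thm:bits} Part (i) Proof}

Put $n=d-1$ and $s=cR/\sqrt2\le1$, and identify $z\in\{\pm1\}^n$ with $(sz/\sqrt n,\sqrt{1-s^2})\in S^{d-1}$. Strings that differ in a fraction $\Delta$ of places are at distance $cR\sqrt{2\Delta}$. They are near if $\Delta\le1/(2c^2)$ and far if $\Delta\ge1/2$.

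Let $k=\lfloor p_2N\rfloor+1$. A near pair collides under at least $k$ of the functions, and a far pair under fewer than $k$. For each $k$-element set $I\subset[N]$, partition the cube according to the value of $(h_i)_{i\in I}$. Every near pair shares a cell in one of these partitions, and no cell contains a far pair.

Let $A$ be a cell and $\mu$ the uniform measure. The Hamming distance to $A$ is $0$ on $A$ and exceeds $n/2$ on $-A$. On one of these two sets it is therefore at least $n/4$ away from its mean, and the bounded differences inequality gives $\mu(A)\le e^{-n/8}$.

Now take $z$ uniform, and obtain $z'$ by flipping each sign independently with probability $\nu=1/(4c^2)$. Hypercontractivity gives $\Pr[z,z'\in A]\le\mu(A)^{1/(1-\nu)}\le\mu(A)^{1+\nu}$ \cite[Section 9.5]{ODonnell}. So each partition keeps $z$ and $z'$ together with probability at most $e^{-u}$, where $u=n/(32c^2)$. By Markov's inequality the pair is near with probability at least $1/2$. Hence
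\[
\binom Nk\ge\tfrac12e^u.
\]
If $k\ge2$, then $1\le p_2N\le k\le2p_2N$. Thus $u\le\ln2+k\ln(eN/k)\le3p_2N\ln(e/p_2)$, which is \eqref{eq:lower}. If $k=1$, then $N\ge e^u/2$. This also gives \eqref{eq:lower} when $p_2\ge e^{-u}$, because then $p_2\ln(e/p_2)\ge(1+u)e^{-u}$.

For the remaining bounds let $\beta=p_1-p_2$ and $\delta=\min(R/2,1/4)$, and fix a finite $\delta/2$-net of the sphere. Given $x$, pick a net point $z$ with probability proportional to $\max(0,\delta-\|x-z\|)$, and let $\mu_i(x)$ be the probability vector of $h_i(z)$. The map
\[
G(x)=(\mu_i(x)-\mu_i(-x))_{i\in[N]}
\]
is odd and continuous, and $\|G(x)\|_1\le2N$. Two points picked for $x$ are near, and points picked for $x$ and $-x$ are far. Expanding the square gives $\|G(x)\|^2\ge2\beta N$, and so $\|G(x)\|_\infty\ge\beta$.

Replace each entry $a$ of $G(x)$ by $\operatorname{sign}(a)\max(0,|a|-\beta/2)$. The result is nonzero and has at most $m=\lfloor4N/\beta\rfloor$ nonzero entries. Multiply it by a Vandermonde matrix with $m$ rows and distinct nodes. This gives an odd continuous map $S^{d-1}\to\RR^m$ with no zero, so $m\ge d$ by the Borsuk--Ulam theorem. Thus $N\ge\beta d/4$. Collision probabilities are multiples of $1/N$, so we may assume $\beta\ge1/N$, which gives $N\ge\sqrt d/2$. \qed

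\subsection{Theorem \ref{thm:bits} Parts (ii) and (iii) Proof}

We start with sets that have a small net. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:net}
There are an absolute constant $C_0$ and a number $\delta_0(c)\in(0,1/8]$ with the following property. Let $0<\delta\le\delta_0$ and $L\ge1$, let $X\subset S^{m-1}$, and let $Y\subset X$ be a finite $\delta R$-net of $X$. For every $N\ge C_0\sqrt L\,e^L\ln(2|Y|)$ there is a family of size $N$ on $X$ which is
\[
\Big((1+2\delta)R,\ (1-2\delta)cR,\ \frac{e^{-(\rho^*+C_0\delta)L}}{C_0\sqrt L},\ 2e^{-L}\Big)\text{-sensitive.}
\]
Each of its functions rounds the input to a nearest point of $Y$ and looks that point up in a table.
\end{lemma}

\emph{Part (ii).} Let $\delta=\min(\delta_0,\eps/(2C_0))$ and $L=C\eps^{-1}\ln(2/\eps)$. Round all list sizes below up to powers of two. For a suitable $m=\OO(L/\delta^2)$, an $m\times d$ matrix $G$ with independent $\mathcal N(0,1/m)$ entries violates
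\begin{equation}\label{eq:jl}
\big|\|Gz\|^2-\|z\|^2\big|\le\tfrac\delta4\|z\|^2
\end{equation}
with probability at most $e^{-L}$ for each $z$. The sets of violating matrices, indexed by $z$, have VC dimension $\OO(d)$. Indeed, their traces on $n\ge d$ matrices are determined by the signs of $2n$ quadratic polynomials in $z$, and so number at most $(Cn/d)^d$ \cite{Warren}. By Proposition \ref{prop:tools}(e) there is a list of $\OO(de^{2L})$ matrices such that, for every $z$, at most a fraction $2e^{-L}$ of them violate \eqref{eq:jl}.

Given $x$ and $y$, let $f,f'$ be an orthonormal basis of a plane that contains them. All but a fraction $6e^{-L}$ of the matrices satisfy \eqref{eq:jl} for $f$, $f'$ and $f+f'$. Such a matrix preserves squared norms on the plane within $1\pm\delta$, so its condition number there is at most $1+2\delta$. The map $z\mapsto Gz/\|Gz\|$ changes arc lengths on the unit circle of the plane by at most this factor. The same holds for chords, since the chord is a concave increasing function of the arc.

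Next consider the $2m$ grids in $\RR^m$ with cubes of side $4mR$ and offsets $2Rj(1,\dots,1)$, $0\le j<2m$. If two points are within $2R$ of each other, then in each coordinate at most one grid separates them. So they share a cube in at least half of the grids. The part of $S^{m-1}$ in a cube has a $\delta R$-net $Y$ with $\ln(2|Y|)=\OO(m\ln(m/\delta))$. Apply Lemma \ref{lem:net} to each such part, with a common size $N=e^{\OO_c(L)}$.

A hash function is given by a matrix $G$, a grid and an index in $[N]$. It outputs the cube that contains $Gx/\|Gx\|$, together with the value there of the indexed function of that cube. (If $Gx=0$, use any fixed unit vector.) The family has size $de^{\OO_c(L)}$. Far pairs collide with probability at most $q=8e^{-L}$. Near pairs collide with probability at least
\[
\frac{e^{-(\rho^*+\eps/2)L}}{4C_0\sqrt L}\ge q^{\rho^*+\eps},
\]
because $e^{\eps L/2}\ge32C_0\sqrt L$ by the choice of $L$. This proves (ii).

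\medskip
\emph{Part (iii).} Put $\rho=\rho^*+\eps$ and $\rho_0=\rho^*+\eps/2$. The construction above gives an $(R,cR,q^{\rho_0},q)$-sensitive family of size $N_0=\OO_{c,\eps}(d)$, where $q$ depends only on $\eps$. Let $k$ be the largest integer with $q^{\rho_0k}\ge2p^\rho$. Then $q^k\le q^{-1}2^{1/\rho_0}p^{1+\eps/2}$, so $eq^k/p\le p^{\eps/4}$ if $p_0$ is small enough.

Let $N$ be the least power of two above $AN_0/(p\ln(1/p))$, where $A$ is chosen below. Draw $N$ independent uniform tuples from $[N_0]^k$. For $S\subset[N_0]$ let $Z_S$ count the tuples that lie in $S^k$. Chernoff bounds give
\begin{align*}
\Pr[Z_S<Np^\rho]&\le e^{-Np^\rho/4}\le e^{-(1-\rho)AN_0/4}&&\text{if }|S|\ge q^{\rho_0}N_0,\\
\Pr[Z_S>Np]&\le(eq^k/p)^{Np}\le e^{-\eps AN_0/4}&&\text{if }|S|\le qN_0.
\end{align*}
The first line uses $p^{\rho-1}\ge(1-\rho)\ln(1/p)$. There are $2^{N_0}$ sets $S$, and $1-\rho\ge1-c^{-2}-\eps$. So for a large $A=A(c,\eps)$ some outcome avoids all these events. Let each tuple define the concatenation of its $k$ functions. A pair then collides exactly $Z_S$ times, where $S$ is the set of base functions under which it collides. This proves (iii). \qed

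\subsection{Flattening the sphere}

Both explicit constructions rest on the following lemma.

\begin{lemma}\label{lem:flat}
Let $0<\delta<1$ and $T_*=e^{C/\sqrt\delta}$. There is an explicit map $F:S^{d-1}\to\RR^{2d}$, computable in time $\OO(d)$, such that for all $x,y\in S^{d-1}$,
\[
\|F(x)\|\le1,\qquad\|F(x)\|_\infty^2\le T_*/d,\qquad|\ip{F(x)}{F(y)}-\ip xy|\le\delta.
\]
\end{lemma}

We repeatedly remove the largest entries of the vector and spread them over new coordinates. There are few such entries, so each round adds only a small fraction to the dimension. A linear map cannot single these entries out, which is why nonlinearity helps. The spreading uses the following graph, constructed in the appendix.

\begin{lemma}\label{lem:exp}
There are absolute constants $\gamma\in(0,1)$ and $t_0$ with the following property. For $t_0\le t\le D$ one can construct in time $\poly(D)$ a bipartite multigraph with $D$ left vertices, at most $t^{-\gamma}D$ right vertices and left degree $g\in[t^\gamma,\sqrt t]$, in which every left set $S$ with $|S|\le D/t$ has at least $(1-t^{-\gamma})g|S|$ neighbors.
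\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
We work in $\RR^{2d}$. At the start only the first $d$ coordinates are in use.

\emph{One round.} Let $T_*<T\le d$, and suppose that the current vectors satisfy $\|x\|\le1$ and $d\|x\|_\infty^2\le T$. Put
\[
w=\tfrac\gamma8\ln T,\qquad t=Te^{-2w}\ge\sqrt T,\qquad\text{so that }t^{-\gamma}\le e^{-4w}.
\]
Define an angle $\theta(u)$ to be $0$ if $du^2\le t$, to be $\pi/2$ if $du^2\ge Te^{-w}$, and to be affine in $\ln|u|$ in between. Its slope there is $\pi/w$. Split $x$ into
\[
x_i^-=x_i\cos\theta(x_i),\qquad x_i^+=x_i\sin\theta(x_i).
\]
Then $\|x^-\|^2+\|x^+\|^2=\|x\|^2$ and $d\|x^-\|_\infty^2\le Te^{-w}$, and $x^+$ has at most $d/t$ nonzero entries. For $a,b>0$ we have $ab\ln^2(a/b)\le(a-b)^2$. Hence for two vectors $x$ and $y$,
\begin{align}
|\ip xy-\ip{x^-}{y^-}-\ip{x^+}{y^+}|&\le\sum_i|x_iy_i|\big(1-\cos(\theta(x_i)-\theta(y_i))\big)\nonumber\\
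&\le\frac{\pi^2}{2w^2}\sum_i(|x_i|-|y_i|)^2\le\frac{\pi^2}{w^2}.\label{eq:split}
\end{align}

Take the graph of Lemma \ref{lem:exp} with $D=2d$, and define a vector $\hat x$ on its right vertices. If exactly one edge from the support of $x^+$ ends at $z$, and it comes from $i$, set $\hat x_z=x_i^+/\sqrt g$. Otherwise set $\hat x_z=0$. Then $\|\hat x\|\le\|x^+\|$ and $d\|\hat x\|_\infty^2\le T/g\le Te^{-w}$.

Let $S$ be the union of the supports of $x^+$ and $y^+$, so that $|S|\le D/t$. Call a right vertex \emph{shared} if it receives at least two edges from $S$. By expansion there are at most $t^{-\gamma}g|S|$ shared vertices, and they receive at most $2t^{-\gamma}g|S|$ edges from $S$. Write $\ip{x^+}{y^+}$ as the sum of $x_i^+y_i^+/g$ over the edges $(i,z)$ that leave $S$. If $z$ is not shared, this term equals $\hat x_z\hat y_z$. Every term of either inner product is at most $T/(dg)$ in absolute value. Therefore
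\begin{equation}\label{eq:spread}
|\ip{\hat x}{\hat y}-\ip{x^+}{y^+}|\le3t^{-\gamma}|S|\,T/d\le6e^{-2w}.
\end{equation}
The round outputs $x^-$ on the coordinates already in use and $\hat x$ on at most $2de^{-4w}$ unused ones. The output has norm at most $1$, and $T$ has been replaced by $Te^{-w}=T^{1-\gamma/8}$.

\emph{Iteration.} Start from $T=d$, and run rounds $j=1,\dots,J$ until $T\le T_*$. The $w_j$ decrease geometrically and the last one exceeds $\frac\gamma8\ln T_*$. So $\sum_jw_j^{-2}=\OO(1/\ln^2T_*)$. Note also that $e^{-2w}\le w^{-2}$. If the constant in $T_*$ is large enough, then every $t_j$ is at least $t_0$, the errors \eqref{eq:split} and \eqref{eq:spread} sum to at most $\delta$, and at most $d$ new coordinates are needed.

\emph{Running time.} For each round keep a list of the coordinates that may exceed its threshold. Whenever a value $u$ is written, add its position to the list of each later round $j$ with $du^2>t_j$. Do this from $j=J$ backwards, stopping at the first failure. For the input this costs $\OO(d+\sum_jd/t_j)$. Round $j$ reads only its own list and skips repeated or outdated entries. It then follows at most $d/\sqrt{t_j}$ edges and writes at most $2d/\sqrt{t_j}$ values, each of which enters at most $J-j$ lists. Since $\ln t_j$ grows geometrically with $J-j$, the total is $\OO(d+\sum_j(J-j+1)d/\sqrt{t_j})=\OO(d)$.
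\end{proof}

\subsection{Theorem \ref{thm:explicit} Proof}

After flattening, a sample of the coordinates carries the inner products, so it is enough to hash the sample. But the sample must fail with probability below $p$, and this costs $\log_2(1/p)$ bits on top of those used by the hash. To avoid paying twice, we hash in stages and choose each sample with the bits that earlier stages used for hashing.

Fix $B\ge1$. A \emph{word} is a vector $u\in[-B,B]^n$ with $n$ a power of two, and we write $u\cdot v=\frac1n\sum_iu_iv_i$. Suppose that $u\cdot u$ and $v\cdot v$ are within $\xi$ of $1$. We call the pair \emph{$\xi$-near} if moreover $u\cdot v\ge1-R^2/2-\xi$, and \emph{$\xi$-far} if moreover $u\cdot v\le1-c^2R^2/2+\xi$.

A \emph{$(\rho,\eta,\xi)$-scheme} gives a family $\mathcal H_{n,\ell}$ on words of length $n$, for every $n$ and every integer $\ell$ above a constant that does not depend on $n$. The family must use at most $\log_2n+(1+\eta)\ell$ bits. Under it, $\xi$-near pairs must collide with probability at least $2^{-\rho\ell}$, and $\xi$-far pairs with probability at most $2^{-\ell}$.

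\begin{lemma}\label{lem:lift}
Fix $0<\rho,\eta\le1$ and $0<\xi<1/2$. Every $(\rho,\eta,2\xi)$-scheme yields a $(\rho+\eta,2\eta,\xi)$-scheme. The new family for $(n,\ell)$ is evaluated with $\poly(\ell,\ln n)$ operations and at most $\ell$ calls to one old family $\mathcal H_{m,\ell'}$, where $m=\ell^{\OO(1)}$ and $\ell'=\lceil\log_2^2\ell\rceil$.
\end{lemma}

\begin{proof}
Let $k=\lceil(\ell+1)/\ell'\rceil$, $q_2=2^{-\ell'}$ and $q_1=q_2^\rho\ge q_2$. For $t=1,\dots,k$ take the sampler of Proposition \ref{prop:tools}(d) with accuracy $\xi/B^2$ and failure probability $q_2^t/(6k)$. All of them can have the same number $m=\ell^{\OO(1)}$ of samples. The $t$-th needs $\log_2n+(1+\eta)t\ell'+\OO(\ln\ell)$ bits.

Let $r=\log_2m+\lceil(1+\eta)\ell'\rceil$. The seed consists of a string $w_0$ of $\log_2n+2r$ bits and strings $w_1,\dots,w_k$ of $r$ bits each. Its length is $\log_2n+(1+\eta+o(1))\ell$ as $\ell\to\infty$, which is within the required bound. Stage $t$ runs the $t$-th sampler on $(w_0,\dots,w_{t-1})$, which has enough bits when $\ell$ is large. It then hashes the sampled subword with the function of $\mathcal H_{m,\ell'}$ selected by $w_t$. The output is the list of the $k$ values.

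Fix a $\xi$-near or $\xi$-far pair $u,v$. Except with probability $q_2^t/(2k)$, the $t$-th sample preserves $u\cdot u$, $v\cdot v$ and $u\cdot v$ within $\xi$. In that case the subwords are $2\xi$-near or $2\xi$-far, respectively. Let $P_t$ be the probability that the first $t$ values all agree, with $P_0=1$. The string $w_t$ is independent of $(w_0,\dots,w_{t-1})$, which determines both the $t$-th sample and the first $t-1$ values. Hence
\[
P_t\le q_2P_{t-1}+\frac{q_2^t}{2k}\quad\text{(far)},\qquad
P_t\ge q_1P_{t-1}-\frac{q_1^t}{2k}\quad\text{(near)}.
\]
For a far pair this gives $P_k\le\frac32q_2^k\le2^{-\ell}$. For a near pair it gives $P_k\ge\frac12q_1^k$, which is at least $2^{-(\rho+\eta)\ell}$ when $\ell$ is large.
\end{proof}

Let $\eta=\eps/32$ and $\delta=\min(\delta_0,\eta/(2C_0))$. Choose $\xi\in(0,1/2)$ so small that, once scaled to unit length, $\xi$-near words are within $(1+2\delta)R$ of each other and $\xi$-far words are at least $(1-2\delta)cR$ apart. This choice does not involve $B$. Let $F$ and $T_*$ come from Lemma \ref{lem:flat} with error $\xi/16$, and put $B=2\sqrt{T_*}$.

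Apply Lemma \ref{lem:net} to the scaled words, with $X=S^{n-1}$, a net of size $2^{\OO(n)}$ and $e^L=2^{\ell+1}$. (Send the zero word to any unit vector.) This uses $\log_2n+\ell+\OO(\ln\ell)$ bits and gives a $(\rho^*+\eta,\eta,\xi)$-scheme. Its tables are partitions of the net, and the proof of Lemma \ref{lem:net} imposes conditions only on pairs of net points. So exhaustive search finds $\mathcal H_{n,\ell}$ in time $\exp(2^{\OO(n+\ell)})$.

Four applications of Lemma \ref{lem:lift} give a $(\rho^*+\eps/2,\eps/2,\xi/16)$-scheme. Its family for $(n,\ell)$ needs only one family of the original scheme, and both parameters of that family are $(\ln\ln\ln\ell)^{\OO(1)}$. The exhaustive search and each call to that family therefore take time $\OO(\ell)$. One evaluation takes time $\poly(\ell,\ln n)$ in all.

Finally, let $n\in[2d,4d)$ be a power of two and let $\ell=\lceil\log_2(1/p)\rceil$. Map $x$ to the word $\sqrt nF(x)$, padded with zeros. Near pairs become $\xi/16$-near and far pairs become $\xi/16$-far. Hashing this word uses at most $\log_2d+2+(1+\eps/2)\ell$ bits. The collision probabilities are at least $2^{-(\rho^*+\eps/2)\ell}$ and at most $2^{-\ell}$, respectively. For small enough $p_0$ these bounds imply the ones claimed. \qed

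\subsection{Theorem \ref{thm:gauss} Proof}

We cut $F(x)$ into overlapping blocks of constant size, most of which retain the inner products. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:blocks}
For $0<\delta<1$ there are explicit maps $P_1,\dots,P_K:S^{d-1}\to\RR^m$, with $m=\OO_\delta(1)$ and $Km=\OO(\delta^{-5/2}d)$, computable together in time $\OO_\delta(d)$, such that for all $x,y$,
\[
\EE_{b\in[K]}|\ip{P_b(x)}{P_b(y)}-\ip xy|\le3\delta.
\]
\end{lemma}

Take $\delta=\eps^2/(Ck^4)$. Intersections of $k$ halfspaces in $\RR^m$ have VC dimension $\OO_k(m)$. So there are $M=\OO_k(m/\eps^2)$ vectors $a_1,\dots,a_M$ whose empirical measure is within $\eps/2$ of the Gaussian measure on all such sets. They can be found in time $\OO_{k,\eps}(1)$. First replace the Gaussian measure by a rational measure on a fine finite grid that is within $\eps/4$ of it on all convex sets. Then apply Proposition \ref{prop:tools}(e) to that measure and search the lists of grid points exhaustively. Define
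\[
\Gamma(x)=\big(\ip{a_l}{P_b(x)}\big)_{b\in[K],\,l\in[M]}.
\]
This has $KM=\OO_k(\eps^{-7}d)$ coordinates and takes time $\OO_{k,\eps}(d)$.

Fix $x_1,\dots,x_k$ with Gram matrix $\Sigma$. Let $\Sigma_b$ be the Gram matrix of the $P_b(x_j)$, and let $e_b$ be the sum of the absolute values of the entries of $\Sigma-\Sigma_b$. Then $\EE_be_b\le3k^2\delta$. For $Z\sim\mathcal N(0,I_k)$ put $X=\Sigma^{1/2}Z$ and $X'=\Sigma_b^{1/2}Z$. In operator norm $\|\Sigma^{1/2}-\Sigma_b^{1/2}\|^2\le\|\Sigma-\Sigma_b\|\le e_b$. Hence $X'_j=(1+\alpha)X_j+\beta W$, where $X_j$ and $W$ are independent standard normals and $\alpha^2+\beta^2\le e_b$. If $e_b\le1/4$, the events $X_j\le t_j$ and $X'_j\le t_j$ differ with probability
\[
\EE\Big|\Phi(t_j)-\Phi\Big(\frac{t_j-\beta W}{1+\alpha}\Big)\Big|\le C\sqrt{e_b},
\]
since $\Phi'(t)$ and $t\Phi'(t)$ are bounded. The bound $C\sqrt{e_b}$ is trivial if $e_b>1/4$.

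For each $b$, the fraction of $l$ with $\ip{a_l}{P_b(x_j)}\le t_j$ for all $j$ is therefore within $\eps/2+Ck\sqrt{e_b}$ of $\Pr[X_j\le t_j\text{ for all }j]$. Averaging over $b$ gives an error of at most $\eps/2+Ck^2\sqrt{3\delta}\le\eps$. \qed

\section{Open Problems}

Theorem \ref{thm:bits} is uniform in $R$, but Theorem \ref{thm:explicit} is not, because Lemma \ref{lem:flat} has additive error.

\begin{problem}
Find an explicit family with $\log_2d+\OO(1)$ bits and exponent $1/c^2+\eps$ when $R\to0$, or on all of $\RR^d$.
\end{problem}

When $p$ is small, Theorem \ref{thm:explicit} misses \eqref{eq:size} by a factor of about $p^{-\eps}$. Similarly, a Gaussian matrix satisfies Theorem \ref{thm:gauss} with only $\OO_k(\eps^{-2}d)$ rows.

\begin{problem}
Close these two gaps between the explicit and the random constructions.
\end{problem}

Finally, for rates faster than $\ln\ln d/\ln d$ we give only the upper bound of Theorem \ref{thm:bits}(ii) and a lower bound in terms of $p_2$. Making them meet would require knowing how small such a rate forces $p_2$ to be, which we do not address.

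\section{Appendix}

\subsection{Proof of Lemma \ref{lem:net}}

We sample from the spherical hash of \cite{AINR}, which is $h(x)=\min\{i:\ip{g_i}x\ge t\}$ for independent standard Gaussian vectors $g_i$ and a threshold $t>0$. Let $x,y$ be at distance $r<2$; antipodal points never collide. Put
\[
\alpha=\ip xy,\qquad\psi(r)=\frac{1-\alpha}{1+\alpha}=\frac{r^2}{4-r^2},\qquad\Lambda=\Pr[U\ge t,\ U'\ge t],
\]
where $U,U'$ are standard normals with correlation $\alpha$. The collision probability is $\Lambda/(2\bar\Phi(t)-\Lambda)$, which lies between $\Lambda/(2\bar\Phi(t))$ and $\Lambda/\bar\Phi(t)$. Since $e^{u^2/2}\bar\Phi(u)$ is decreasing,
\[
\Lambda\le\Pr[U+U'\ge2t]=\bar\Phi\big(t\sqrt{1+\psi(r)}\big)\le\bar\Phi(t)e^{-t^2\psi(r)/2}.
\]
If $\alpha\ge0$, writing $U'=\alpha U+\sqrt{1-\alpha^2}\,W$ with $W$ independent of $U$ shows that $\Lambda\ge\bar\Phi(t)\bar\Phi(t\sqrt{\psi(r)})$.

Let $R_1=(1+4\delta)R$ and $R_2=(1-4\delta)cR$, and take $\delta_0$ so small that $R_1\le R_2$. Rounding to $Y$ sends near pairs to distance at most $R_1$ and far pairs to distance at least $R_2$. We have $\rho^*=\psi(R)/\psi(cR)$, and $0<r\psi'(r)/\psi(r)\le4$ on $(0,\sqrt2]$. So $\rho'=\psi(R_1)/\psi(R_2)$ is at most $\min(1,\rho^*+C\delta)$.

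Choose $t$ with $t^2\psi(R_2)=2L$. Net points at distance at least $R_2$ collide with probability at most $e^{-L}$. Net points at distance at most $R_1$ collide with probability at least $\frac12\bar\Phi(\sqrt{2\rho'L})\ge e^{-\rho'L}/(C\sqrt L)$. Draw $N$ independent functions. For a fixed pair, the fraction of collisions is more than twice the first bound, or less than half the second, with probability at most $\exp(-Ne^{-L}/(C\sqrt L))$. A union bound over the $|Y|^2$ pairs completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:exp}}

Let $Q$ be the largest power of $8$ with $Q^2\le t$. All the estimates below hold once $t_0$ is large. Choose a set $V$ of square size with $D\le|V|Q^2\le4D$. Composing $\log_8Q$ of the permutations of Proposition \ref{prop:tools}(a) in all possible ways gives permutations $\sigma_a$ of $V$, indexed by $a\in\FF_Q$. Their average has norm at most $(5\sqrt2/8)^{\log_8Q}\le Q^{-0.05}$ on mean-zero vectors.

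The left vertices are the triples $(v,a,b)\in V\times\FF_Q^2$; at the end we keep any $D$ of them. Fix $I\subset\FF_Q$ of size $r=\lceil Q^{10^{-5}}\rceil$. For each $i\in I$, the map
\[
\pi_i(v,a,b)=\sigma_{a+ib}(v)
\]
partitions the left vertices into $|V|$ blocks, and $(a,b)$ identifies each block with $\FF_Q^2$. For a uniform left vertex and $i\ne j$, the labels $a+ib$ and $a+jb$ are independent and uniform. So if $H,H'\subset V$ have density at most $h$, then
\begin{equation}\label{eq:mix}
\Pr[\pi_i\in H,\ \pi_j\in H']\le h^2+Q^{-0.1}h.
\end{equation}

On each of the $r|V|$ blocks place a copy of the graph of Proposition \ref{prop:tools}(c), with its own right vertices. Use $n=Q^2$, $K=\lfloor Q^{1.95}\rfloor$, error $1/r$ and exponent parameter $0.01$. Its degree $g_0=\OO((r\ln^2Q)^{101})$ satisfies $rg_0^2\le Q^{0.01}$. The union of the copies has left degree $g=rg_0\in[r,\sqrt t]$, and it has at most $r|V|g_0^2Q^{1.97}\le4DQ^{-0.02}$ right vertices.

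Let $|S|\le D/t$, so that $S$ has density $s\le Q^{-2}$. Call a block \emph{heavy} if it contains more than $Q^{1.95}$ elements of $S$, and \emph{light} otherwise. In each partition the heavy blocks have density at most $h=sQ^{0.05}$. By \eqref{eq:mix}, the left vertices that lie in two or more heavy blocks have density at most
\[
r^2s\,(sQ^{0.1}+Q^{-0.05})\le s/r.
\]
So at most $|S|+r\cdot|S|/r=2|S|$ of the $r|S|$ incidences between $S$ and blocks involve a heavy block. The light blocks alone then give $S$ at least
\[
(r-2)|S|\,(1-1/r)g_0\ge(1-3/r)g|S|
\]
neighbors. Since $Q>\sqrt t/8$, the lemma holds with $\gamma=10^{-6}$. \qed

\subsection{Proof of Lemma \ref{lem:blocks}}

Let $F$ and $T_*$ be as in Lemma \ref{lem:flat}, and put $r=\lceil C\delta^{-5/2}\rceil$. If $2d<8^{r-1}$, take $K=1$, $m=d$ and $P_1(x)=x$.

Otherwise let $m=8^{r-1}$, and choose $V$ of square size so that $D=|V|m$ lies in $[2d,8d]$. Pad $F(x)$ with zeros to length $D$. Index its coordinates by the labelled walks $z=(v_1,\dots,v_r)$ in the graph of Proposition \ref{prop:tools}(a). For each $(i,v)\in[r]\times V$, exactly $m$ walks have $v_i=v$. Let $P_{i,v}(x)$ be the restriction of $\sqrt{D/m}\,F(x)$ to these walks. Then $Km=rD=\OO(\delta^{-5/2}d)$.

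Fix $x,y$ and put $f(z)=DF_z(x)F_z(y)$. For a uniform walk,
\[
\EE|f|\le1,\qquad|f|\le8T_*,\qquad|\EE f-\ip xy|\le\delta,\qquad\EE[f\mid v_i=v]=\ip{P_{i,v}(x)}{P_{i,v}(y)}.
\]
Let $s_i(v)$ be the sign of $\EE[f\mid v_i=v]-\EE f$, and let $S(z)=\frac1r\sum_i(s_i(v_i)-\EE s_i)$. Then $|S|\le2$, and Proposition \ref{prop:tools}(b) gives
\[
\EE_{i,v}\big|\EE[f\mid v_i=v]-\EE f\big|=\EE[fS]\le\delta+16T_*\Pr[|S|>\delta]\le\delta+32T_*e^{-\delta^2r/C}.
\]
Since $\ln T_*=\OO(\delta^{-1/2})$, the right side is at most $2\delta$ when the constant in $r$ is large enough. Adding the error in $\EE f$ proves the lemma. \qed

\end{document}
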